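\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Fcal}{{\mathcal F}}
\newcommand{\Hcal}{{\mathcal H}}
\newcommand{\Ncal}{{\mathcal N}}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\PEN}{PEN}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\Large\textbf{Orthogonalized Kernel Debiased Machine Learning:\\
A Corrected Expansion with a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonalized kernel debiased machine learning estimates the effect of a primary data modality while allowing the working model for that effect to be wrong. The main theorem of Dai and Li states that the estimator is asymptotically linear, with the same influence function as when there is no model error. In this article, we show that the statement cannot be proved at full strength, because it is false: in a bounded example satisfying all its conditions, the estimator is not root-$N$-consistent. We then prove a corrected expansion, which has one more term. The proof has two short steps, and rests on a single inequality that controls both the numerator and the denominator of the estimator. It yields the original conclusion under an additional orthogonality condition. When that condition fails and the noise is normal, no estimator satisfies the original conclusion throughout the model. The same proof also covers a modified estimator that does not need the condition.
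\end{abstract}

\noindent\textbf{Key Words}: Asymptotic linearity; Cross-fitting; Model error; Neyman orthogonality; Partially linear model.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

A multimodal study records several kinds of measurements on each subject, and one kind is often of more interest than the others. The analyst would like a simple model for this primary modality, and flexible machine learning fits for the rest. \citet{DaiLi} proposed such a method. They wrote the primary effect as a finite basis expansion plus a model error that need not be small, estimated the error in a reproducing kernel Hilbert space (RKHS), and estimated the coefficient vector $\theta_0$ by cross-fitting. Their main result, Theorem~1, states that if each nuisance function is estimated with mean squared error $o(N^{-1/2})$ from $N$ observations, then
\begin{equation}\label{eqn:claim}
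\wh\theta-\theta_0=[\E(VV\trans)]^{-1}\,\frac1N\sum_{i=1}^N V_iU_i+o_p(N^{-1/2}).
\end{equation}
Here $U$ is the regression noise, and $V$ is the residual of the basis vector given the auxiliary modalities. All our references to their statements are to the arXiv version.

The difficulty lies in the model error. The residual $V$ is orthogonal to every function of the auxiliary modalities, which is why slow estimation of such functions does no harm. The model error, however, is a function of the primary modality. It is orthogonal to the basis vector by construction, but it need not be orthogonal to $V$.

In this article, we seek a simpler proof of \eqref{eqn:claim}, and find that the statement must first be corrected. We prove an expansion with one explicit additional term (Theorem~\ref{thm:main}), and obtain \eqref{eqn:claim} whenever $V$ is orthogonal to the space of model errors (Corollary~\ref{cor:original}). We do not prove \eqref{eqn:claim} under the original conditions alone. It fails there for the algorithm exactly as specified (Proposition~\ref{prop:counter}), and no other estimator can restore it (Proposition~\ref{prop:necessary}). It becomes valid again if $V$ is replaced by the residual from a larger regression (Corollary~\ref{cor:repair}).

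Our argument is closest to the standard analysis of the partially linear model \citep{Robinson1988}, which expands a product of two estimated residuals; see \citet[Section~1.1]{Chernozhukov2018} and \citet[Section~3.1]{ShahPeters2020}. Bounding a variance conditionally on the training data is also standard \citep[Lemma~1]{Kennedy2022}. We borrow both ideas. Our simplification is to regard the error of the estimating equation as one linear map and to bound that map once. This handles the denominator, the product of the nuisance errors, and the empirical process term for the outcome regression together. Relatedly, a first-order contribution from an estimated nuisance function is a classical phenomenon \citep{Newey1994}, and the larger regression that removes it is the one that defines the efficient score in partially linear additive models \citep{YuMammenPark2011}. We are not aware of an earlier correction of the theorem of \citet{DaiLi}.

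Sections~\ref{sec:model} and~\ref{sec:estimation} describe the model and the estimator. Section~\ref{sec:inference} states the results, Section~\ref{sec:comparison} compares the proof with earlier ones, and Section~\ref{sec:discussion} discusses its scope. Complete proofs are in the Appendix, and use no result of \citet{DaiLi}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model}
\label{sec:model}

Let $X$ be the primary modality, $Z$ the auxiliary modalities, $Y$ the response, and $\Phi(X)\in\R^d$ a vector of known basis functions. We observe $N$ independent copies of $(X,Z,Y)$, where
\begin{align}
Y&=\Phi(X)\trans\theta_0+\delta_0(X)+g_0(Z)+U,\label{eqn:outcome}\\
\Phi(X)&=r_0(Z)+V,\qquad \E(V\mid Z)=0.\label{eqn:basis}
\end{align}
The noise $U$ is independent of $(X,Z)$, with mean zero and variance $\sigma^2<\infty$. The nuisance functions $r_0,g_0,\delta_0$ are square integrable, as are the members of the classes $\Hcal_r,\Hcal_g,\Hcal_\delta$ used to estimate them. The class $\Hcal_\delta$ is a linear space that contains $\delta_0$ and satisfies the \emph{decomposition orthogonality}
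\begin{equation}\label{eqn:decomp}
\E[\Phi(X)\delta(X)]=0\quad\text{for all }\delta\in\Hcal_\delta .
\end{equation}
Thus $\Phi\trans\theta_0$ is the least squares projection of the primary effect $f_0=\Phi\trans\theta_0+\delta_0$ on the basis.

The general formula for $\Phi$ in \citet{DaiLi} includes the constant function. The corresponding coordinate of $V$ is then zero, so $\E(VV\trans)$ is singular and their theorem is vacuous. We therefore leave the constant out, as they do in their numerical work on $\theta_0$.

We write $|\cdot|$ for the Euclidean norm. For a possibly data-dependent function $f$ of one observation, $Pf$ denotes its mean over a new observation with the data held fixed, and $\|f\|=(P|f|^2)^{1/2}$. We omit the arguments $X$ and $Z$ when they are clear.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Orthogonalized Kernel Debiased Machine Learning}
\label{sec:estimation}

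\subsection{Orthogonality}
\label{sec:orthogonality}

To enforce \eqref{eqn:decomp}, \citet{DaiLi} start from a kernel $K$ and take $\Hcal_\delta$ to be the RKHS of
\begin{equation}\label{eqn:kernel}
K_\delta(x,x')=K(x,x')-w(x)\trans\{\E[w(X)\Phi(X)\trans]\}^{-1}w(x'),
\end{equation}
where $w(x)=\E[\Phi(X)K(x,X)]$. Their score is $\psi(\theta,r,g,\delta)=(Y-\Phi\trans\theta-g-\delta)(r-\Phi)$. Neyman orthogonality requires its mean to have derivative zero in every nuisance direction. For $\chi\in\Hcal_\delta$,
\begin{equation}\label{eqn:derivative}
\E[\psi(\theta_0,r_0,g_0,\delta_0+t\chi)]=t\,\E[V\chi(X)]=-t\,\E[r_0(Z)\chi(X)],
\end{equation}
where the second equality uses \eqref{eqn:decomp}. Neyman orthogonality therefore needs the following property.

\begin{definition}[Residual orthogonality]\label{def:residual}
The residual orthogonality holds if $\E[V\chi(X)]=0$ for every $\chi\in\Hcal_\delta$.
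\end{definition}

\noindent
It holds if $\Hcal_\delta=\{0\}$. By \eqref{eqn:decomp} and \eqref{eqn:derivative}, it also holds if $\E[r_0(Z)\mid X]=A\Phi(X)$ for a matrix $A$, and in particular if $r_0=0$. It does not follow from the model, as Section~\ref{sec:failure} shows. Proposition~1 of \citet{DaiLi} asserts Neyman orthogonality without it. Accordingly, the bound on $\mathcal I_{4,q}$ in Step~2 of the proof of their Theorem~1 omits the first-order term \eqref{eqn:derivative}.

\subsection{Iterative cross-fitting procedure}
\label{sec:algorithm}

Divide the indices, independently of the data, into a fixed number $Q\ge2$ of chunks $I_1,\ldots,I_Q$ of size $n=N/Q$, and let $P_q$ denote the average over $I_q$. For each $q$, compute
\begin{equation}\label{eqn:r}
\wh r_q=\argmin_{r\in\Hcal_r}\Big\{\frac1n\sum_{i\notin I_q}|\Phi(X_i)-r(Z_i)|^2+\lambda^r\PEN_r(r)\Big\},
\qquad \wh V_q=\Phi-\wh r_q .
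\end{equation}
Using all the data, let $\wh g^{(0)}\in\Hcal_g$ be a penalized least squares fit of $Y$ on $Z$, and let $\wh\theta^{(0)}$ be the least squares coefficient of $Y-\wh g^{(0)}$ on $\Phi$. For $t=1,2,\ldots$, set
\begin{align}
(\wh g_q^{(t)},\wh\delta_q^{(t)})&=\argmin_{g\in\Hcal_g,\,\delta\in\Hcal_\delta}\Big\{\frac1n\sum_{i\notin I_q}\big[Y_i-\Phi(X_i)\trans\wh\theta^{(t-1)}-g(Z_i)-\delta(X_i)\big]^2\nonumber\\
&\hspace{10em}+\lambda^g\PEN_g(g)+\lambda^\delta\|\delta\|_{\Hcal_\delta}^2\Big\},\label{eqn:gdelta}\\
\wh\theta^{(t)}&=\frac1Q\sum_{q=1}^Q\big[P_q(\wh V_q\Phi\trans)\big]^{-1}P_q\big[\wh V_q(Y-\wh g_q^{(t)}-\wh\delta_q^{(t)})\big].\label{eqn:update}
\end{align}
With $\wh g_q,\wh\delta_q$ denoting the fits at convergence, the estimator of \citet{DaiLi} is
\begin{equation}\label{eqn:estimator}
\wh\theta=\wh J^{-1}\frac1Q\sum_{q=1}^QP_q\big[\wh V_q(Y-\wh g_q-\wh\delta_q)\big],
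\qquad \wh J=\frac1Q\sum_{q=1}^QP_q(\wh V_q\Phi\trans).
\end{equation}
It may be defined arbitrarily when $\wh J$ is singular.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Statistical Inference}
\label{sec:inference}

\subsection{Expansion for the primary parameter $\theta_0$}
\label{sec:expansion}

Let $\Fcal_q$ be the $\sigma$-field generated by the partition, the observations outside $I_q$, and any independent randomization used by the learners. We work with five conditions, of which the first three are those of the original theorem.

\begin{enumerate}
\item[(C1)] $\E|\Phi(X)|^2<\infty$.
\item[(C2)] $\E|V|^2<\infty$, and $J=\E(VV\trans)$ is invertible.
\item[(C3)] For each $q$, the errors $\E\|\wh r_q-r_0\|^2$, $\E\|\wh g_q-g_0\|^2$ and $\E\|\wh\delta_q-\delta_0\|^2$ are $o(N^{-1/2})$.
\item[(C4)] $\E|V|^4<\infty$.
\item[(C5)] For each $q$, $\wh r_q$ is $\Fcal_q$-measurable, and $\wh g_q+\wh\delta_q$ is a linear combination of $k$ square integrable $\Fcal_q$-measurable functions, with $k$ fixed. The coefficients may depend on all the data.
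\end{enumerate}

\noindent
Conditions (C4) and (C5) are weaker forms of two premises that \citet{DaiLi} adopt outside the statement of their theorem. Their Definition~2 takes $\Phi$ to be bounded, which implies (C4). Appendix~\ref{sec:moment} shows that no lower moment suffices for general learners. Their proof treats the three fits as functions of the data outside $I_q$, which implies (C5) with $k=1$.

That last premise is not literally true of \eqref{eqn:gdelta}, since $\wh\theta^{(t-1)}$ uses every chunk. Condition (C5) leaves room for this feedback. Suppose that $\Hcal_g$ is an RKHS, that $\PEN_g$ is its squared norm, and that the tuning parameters are positive and $\Fcal_q$-measurable. The solution of \eqref{eqn:gdelta} is then linear in the responses $Y_i-\Phi(X_i)\trans\wh\theta^{(t-1)}$. It lies in the span of the fits to $Y$ and to the $d$ coordinates of $\Phi$, so (C5) holds with $k=d+1$. For arbitrary learners, (C5) holds if the iteration that produces $\wh g_q,\wh\delta_q$ is run entirely outside $I_q$.

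\begin{theorem}\label{thm:main}
Under models \eqref{eqn:outcome} and \eqref{eqn:basis} and conditions (C1) to (C5), the estimator \eqref{eqn:estimator} satisfies
\[
\wh\theta-\theta_0=J^{-1}\Big(\frac1N\sum_{i=1}^NV_iU_i-B_N\Big)+o_p(N^{-1/2}),
\]
where
\[
B_N=\frac1Q\sum_{q=1}^QP\big[V(\wh\delta_q-\delta_0)\big]=o_p(N^{-1/4}).
\]
In particular, \eqref{eqn:claim} holds if and only if $B_N=o_p(N^{-1/2})$.
\end{theorem}

\noindent
Appendix~\ref{sec:pfmain} contains the proof. It needs the rates in (C3) only in probability. It also allows the distribution, including the dimension of $Z$, to change with $N$, provided that $d$ is fixed and $\sigma^2$, $\E|\Phi|^2$, $\E|V|^4$ and $J^{-1}$ stay bounded.

Since $\wh\delta_q-\delta_0\in\Hcal_\delta$, the residual orthogonality gives $B_N=0$. For a fixed distribution, the central limit theorem then yields the original conclusions.

\begin{corollary}\label{cor:original}
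If the conditions of Theorem~\ref{thm:main} and the residual orthogonality hold, then \eqref{eqn:claim} holds, and $\sqrt N(\wh\theta-\theta_0)\overset{d}{\to}\Ncal(0,\sigma^2J^{-1})$.
\end{corollary}

\subsection{Necessity of the residual orthogonality}
\label{sec:failure}

We next show that $B_N$ can dominate the expansion. Let $X$ be uniform on $[-1,1]$, and put $\phi(x)=\sgn(x)$ and $\chi(x)=\sgn(|x|-1/2)$, with $\sgn(0)=1$. Then $\phi(X)$ and $\chi(X)$ are independent fair signs. Let $Z$ equal $\phi(X)$ or $\chi(X)$ according to an independent fair coin, and let $U$ be a further independent fair sign. Set
\begin{equation}\label{eqn:example}
\Phi=\phi,\qquad Y=\chi(X)+U,\qquad K(x,x')=\phi(x)\phi(x')+\chi(x)\chi(x').
\end{equation}
Thus $\theta_0=0$, $\delta_0=\chi$ and $g_0=0$. Let $\Hcal_r$ consist of the functions $z\mapsto\rho z$ with penalty $\rho^2$, and let $\Hcal_g=\{0\}$. All three classes contain the true functions.

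\begin{proposition}\label{prop:counter}
Fix $\alpha\in(1/4,1/2)$. In model \eqref{eqn:example}, run the procedure of Section~\ref{sec:algorithm} with $Q=2$ and all tuning parameters equal to $n^{-\alpha}$. Then the iteration converges for every sample, conditions (C1) to (C5) hold, and
\[
n^{\alpha}(\wh\theta-\theta_0)\overset{p}{\to}-1/3 .
\]
Hence $\sqrt N|\wh\theta-\theta_0|\overset{p}{\to}\infty$, and \eqref{eqn:claim} fails. The same is true if the iteration is stopped at any step $t\ge1$, possibly chosen from the data.
\end{proposition}

\noindent
The proof is in Appendix~\ref{sec:pfcounter}. As $\alpha$ may be close to $1/4$, the exponent in the bound on $B_N$ cannot be improved. One might still hope to recover \eqref{eqn:claim} through other function classes or better tuning. The next result, proved in Appendix~\ref{sec:pfnecessary}, rules this out.

\begin{proposition}\label{prop:necessary}
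Suppose that (C1) and (C2) hold, that $U\sim\Ncal(0,\sigma^2)$ with $\sigma>0$, and that $\E[V\chi(X)]\ne0$ for some $\chi\in\Hcal_\delta$. Keep $\theta_0$, $g_0$ and the law of $(X,Z)$ fixed, and replace the model error by $\delta_0+\beta\chi$, $\beta\in\R$. For any sequence of estimators of $\theta_0$, the set of $\beta$ at which \eqref{eqn:claim} holds has Lebesgue measure zero.
\end{proposition}

\subsection{Inference without the residual orthogonality}
\label{sec:repair}

The term $B_N$ arises because $\Phi$ is regressed on functions of $Z$ only, while the response is regressed on sums $g(Z)+\delta(X)$. It disappears if both regressions use such sums. Let $\mathcal S$ be the $L^2$ closure of $\{g(Z)+\delta(X):\E[g(Z)^2]<\infty,\ \delta\in\Hcal_\delta\}$. Let $r_*(X,Z)$ be the coordinatewise projection of $\Phi(X)$ on $\mathcal S$, and let $V_*=\Phi-r_*$.

\begin{corollary}\label{cor:repair}
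Under model \eqref{eqn:outcome}, define $\wh\theta$ by \eqref{eqn:estimator} with $\wh V_q=\Phi-\wh r_q$, where $\wh r_q$ is now a function of $(X,Z)$ that estimates $r_*$. If (C1) to (C5) hold with $(r_*,V_*)$ in place of $(r_0,V)$, then \eqref{eqn:claim} holds with $V_*$ in place of $V$.
\end{corollary}

\noindent
See Appendix~\ref{sec:pfrepair} for the proof. The decomposition $V=V_*+(r_*-r_0)$ is orthogonal, so the limiting variance $\sigma^2[\E(V_*V_*\trans)]^{-1}$ is at least $\sigma^2J^{-1}$. The two agree exactly when $V=V_*$, that is, when the residual orthogonality holds.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison with Alternative Proofs}
\label{sec:comparison}

The argument of \citet{DaiLi} follows the general theory of \citet{Chernozhukov2018}. It first constructs the score by concentrating out a nuisance function. It then takes four steps, which bound two remainders for the denominator and two for the numerator, and use a Taylor expansion and a perturbation bound for the matrix inverse.

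For the partially linear model, where $\Hcal_\delta=\{0\}$, the shortest argument we know is the direct expansion cited in Section~\ref{sec:intro}. It bounds three cross terms separately and treats the denominator by a further argument. Its variance calculation needs control of the weighted error $P[|V|^2(\wh g_q-g_0)^2]$. Its cross-fitted form also needs $\wh g_q$ to be independent of the data in $I_q$, so it does not apply to the iteration \eqref{eqn:gdelta}.

Our proof bounds the linear map $e\mapsto P_q(\wh V_qe)-P(Ve)$ once. Evaluating the map at $\Phi$ gives the denominator. Evaluating it at the error of $\wh g_q+\wh\delta_q$ gives two of the three cross terms, and the third is a one-line variance calculation. No derivative of the score or weighted error is needed, and linearity accounts for the feedback allowed by (C5). For the partially linear model with bounded $V$ and independent fits, the saving over the direct expansion is modest, and the ingredients are the same.

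%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

The two orthogonality conditions on the model error serve different purposes. Orthogonality to $\Phi$ defines the parameter $\theta_0$. Orthogonality to $V$ makes the estimation of the model error asymptotically harmless, and this is the condition that \eqref{eqn:claim} requires. When it is in doubt, the modified estimator of Corollary~\ref{cor:repair} keeps the same target, at the price of a possibly larger variance.

Two matters are not settled here. First, we have not verified (C5) when a nonlinear learner, such as the Lasso, is combined with the pooled iterate \eqref{eqn:update}, and we do not know whether (C5) can be dropped in that case. The original proof does not treat this dependence either. Second, we make no claim about the confidence band for $f_0$ in \citet{DaiLi}, which concerns a growing basis.

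\appendix

\section{Proofs}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:pfmain}

\begin{proof}
For a real function $e$ of $(X,Z)$, let $\Delta_q(e)=P_q(\wh V_qe)-P(Ve)$.

\bigskip\noindent
\textbf{Step 1: Bounding $\Delta_q$}. Let $e$ be a linear combination, with arbitrary random coefficients, of a fixed number of square integrable $\Fcal_q$-measurable functions. We claim that
\begin{equation}\label{eqn:key}
|\Delta_q(e)|\le\|e\|\,O_p(N^{-1/4}).
\end{equation}
First let $e$ itself be $\Fcal_q$-measurable, with $\|e\|\le1$. The truncation $V'=V\mathbf 1\{|V|\le n^{1/4}\}$ satisfies $\|V-V'\|^2\le n^{-1/2}\E|V|^4$, and
\[
\Delta_q(e)=P_q[(\wh V_q-V')e]+(P_q-P)(V'e)+P[(V'-V)e].
\]
Given $\Fcal_q$, the observations in $I_q$ are i.i.d., so the middle term has conditional second moment at most $\|V'e\|^2/n\le n^{-1/2}$. Applying the Cauchy--Schwarz inequality to the other two terms, and then (C3) and (C4), we get
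\[
\E\big[\,|\Delta_q(e)|\ \big|\ \Fcal_q\big]\le\|\wh r_q-r_0\|+n^{-1/4}+2\|V-V'\|=O_p(N^{-1/4}).
\]
By the conditional Markov inequality, $\Delta_q(e)=O_p(N^{-1/4})$.

For general $e$, apply the Gram--Schmidt process in $L^2(P)$ to the spanning functions. This gives $e=\sum_jc_je_j$, where the $e_j$ are $\Fcal_q$-measurable, $\|e_j\|\le1$ and $|c_j|\le\|e\|$. (The identity holds off a $P$-null set determined by $\Fcal_q$, which the observations in $I_q$ almost surely avoid.) Hence $|\Delta_q(e)|\le\|e\|\sum_j|\Delta_q(e_j)|$, which proves \eqref{eqn:key}.

\bigskip\noindent
\textbf{Step 2: Solving for $\wh\theta-\theta_0$}. Apply \eqref{eqn:key} to the coordinates of $\Phi$. Since $P(V\Phi\trans)=J$, we obtain $\wh J=J+O_p(N^{-1/4})$. In particular, $\wh J$ is invertible with probability tending to one.

Next apply \eqref{eqn:key} to $h_q=\wh g_q+\wh\delta_q-g_0-\delta_0$, as (C5) permits. Since $\|h_q\|=o_p(N^{-1/4})$ by (C3), and $V$ is orthogonal to functions of $Z$,
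\[
P_q(\wh V_qh_q)=P[V(\wh\delta_q-\delta_0)]+o_p(N^{-1/2}).
\]
Finally, $U$ is centered and independent of $(X,Z)$, so
\[
\E\big[\,|P_q[(\wh V_q-V)U]|^2\ \big|\ \Fcal_q\big]=\sigma^2\|\wh r_q-r_0\|^2/n=o_p(N^{-1}).
\]
Substituting \eqref{eqn:outcome} into \eqref{eqn:estimator} now gives
\[
\wh J(\wh\theta-\theta_0)=\frac1Q\sum_{q=1}^QP_q[\wh V_q(U-h_q)]=\frac1N\sum_{i=1}^NV_iU_i-B_N+o_p(N^{-1/2}).
\]
The average of the $V_iU_i$ has second moment $\sigma^2\|V\|^2/N$, and $|B_N|\le\|V\|\max_q\|\wh\delta_q-\delta_0\|=o_p(N^{-1/4})$. Thus $\wh\theta-\theta_0=o_p(N^{-1/4})$, and replacing $\wh J$ by $J$ changes the left side by $o_p(N^{-1/2})$. Multiplying by $J^{-1}$ finishes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Proposition \ref{prop:counter}}
\label{sec:pfcounter}

\begin{proof}
The variable $Z$ is a fair sign with $\E(\phi Z)=\E(\chi Z)=1/2$. Therefore
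\[
r_0(Z)=Z/2,\qquad V=\phi-Z/2,\qquad J=3/4,\qquad \E(V\chi)=-1/4 .
\]
In \eqref{eqn:kernel} we have $w=\phi$, so $K_\delta(x,x')=\chi(x)\chi(x')$. The space $\Hcal_\delta$ consists of the functions $\beta\chi$, with squared norm $\beta^2$. Conditions (C1), (C2) and (C4) are immediate, and (C5) holds with the single function $\chi$. Write $\lambda=n^{-\alpha}\le1$, and let $q'=3-q$ index the other chunk.

\bigskip\noindent
\textbf{Step 1: Convergence of the iteration}. When the current iterate is $\theta$, the solutions of \eqref{eqn:r} and \eqref{eqn:gdelta} are $\wh\rho_qz$ and $\beta_q(\theta)\chi$, where
\begin{equation}\label{eqn:ridge}
\wh\rho_q=\frac{P_{q'}(\phi Z)}{1+\lambda},\qquad
\beta_q(\theta)=\frac{1+P_{q'}(\chi U)-\theta P_{q'}(\phi\chi)}{1+\lambda}.
\end{equation}
Since $|\wh\rho_q|<1$, we have $\wh V_q\phi=1-\wh\rho_q\phi Z=|\wh V_q|>0$. Hence $|P_q(\wh V_qf)/P_q(\wh V_q\phi)|\le\sup|f|$ for every bounded $f$. Put $m=\max_q|P_q(\phi\chi)|\le1$. The update \eqref{eqn:update} is then an affine map of $\theta$, whose intercept is at most $4$ and whose slope is at most $\kappa=m/(1+\lambda)<1$ in absolute value. Also $|\wh\theta^{(0)}|\le2$, because $\wh\theta^{(0)}$ is the sample mean of $\phi Y$. So the iteration converges, and all iterates and their limit are bounded by $4/(1-\kappa)$ in absolute value.

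\bigskip\noindent
\textbf{Step 2: Verifying (C3)}. Write the final fit as $\wh\delta_q=\wh\beta_q\chi$. By \eqref{eqn:ridge}, Step~1 and $1-\kappa\ge\lambda/2$,
\[
\Big|\wh\beta_q-\frac1{1+\lambda}\Big|\le|P_{q'}(\chi U)|+\frac{4\kappa}{1-\kappa}
\le|P_{q'}(\chi U)|+4m+\frac{8m^2}{\lambda}.
\]
An average of $n$ independent fair signs has second moment $1/n$ and fourth moment at most $3/n^2$. Thus $\E m^2\le2/n$ and $\E m^4\le6/n^2$. Since $\lambda^2\ge1/n$,
\begin{equation}\label{eqn:beta}
\E\Big(\wh\beta_q-\frac1{1+\lambda}\Big)^2=O(n^{-1}).
\end{equation}
It follows from \eqref{eqn:ridge} and \eqref{eqn:beta} that $\E(\wh\rho_q-1/2)^2$ and $\E(\wh\beta_q-1)^2$ are $O(\lambda^2)=o(N^{-1/2})$. As $\wh g_q=g_0$, condition (C3) holds.

\bigskip\noindent
\textbf{Step 3: Finding the limit}. Since $n^{-1/2}=o(\lambda)$, \eqref{eqn:beta} gives $\wh\beta_q-1=-\lambda+o_p(\lambda)$. Therefore $B_N=\lambda/4+o_p(\lambda)$, and Theorem~\ref{thm:main} gives $\wh\theta-\theta_0=-\lambda/3+o_p(\lambda)$.
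\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Proposition \ref{prop:necessary}}
\label{sec:pfnecessary}

\begin{proof}
We show that \eqref{eqn:claim} would allow $\beta$ to be estimated too accurately, and then average over a prior, as in the treatment of superefficiency by \citet{LeCam1953}.

Let $T_N$ be the given estimator, and let $\bar P$ denote the average over the full sample. Choose a coordinate $j$ with $[\E(V\chi)]_j\ne0$. The variable $R=Y-\Phi\trans\theta_0-\delta_0-g_0$ can be computed without knowing $\beta$, and equals $\beta\chi+U$. Define
\[
\widetilde\beta=\frac{[\bar P(VR)-J(T_N-\theta_0)]_j}{[\bar P(V\chi)]_j},
\]
with $\widetilde\beta=0$ if the denominator vanishes. The denominator tends to a nonzero limit by the law of large numbers. Hence $\widetilde\beta-\beta=o_p(N^{-1/2})$ at every $\beta$ where $T_N$ satisfies \eqref{eqn:claim}.

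Now draw $\beta$ from $\Ncal(0,1)$. Given the data, $\beta$ is normal with variance $1/\tau$, where $\tau=1+\sigma^{-2}\sum_{i=1}^N\chi(X_i)^2$. Its conditional density is at most $\sqrt\tau/2$. Under the joint law of $\beta$ and the data, for every $\epsilon>0$,
\[
\Pr\big(|\widetilde\beta-\beta|\le\epsilon N^{-1/2}\big)\le\epsilon N^{-1/2}\,\E\sqrt\tau\le\epsilon\,(1+\|\chi\|^2/\sigma^2)^{1/2}.
\]
By Fatou's lemma, the right side bounds the $\Ncal(0,1)$ measure of the set of $\beta$ at which \eqref{eqn:claim} holds. Letting $\epsilon\to0$ shows that this set is null.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Proof of Corollary \ref{cor:repair}}
\label{sec:pfrepair}

\begin{proof}
Apart from (C1) to (C5), the proof of Theorem~\ref{thm:main} uses three facts about $V=\Phi-r_0$. It is a function of $(X,Z)$, it is orthogonal to square integrable functions of $Z$, and $\E(V\Phi\trans)=\E(VV\trans)$. All three hold for $V_*$, which is orthogonal to $\mathcal S$ and hence to the coordinates of $r_*$. The expansion therefore holds with $V_*$ in place of $V$. Its additional term is zero, because $\wh\delta_q-\delta_0\in\mathcal S$.
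\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Sharpness of the moment condition (C4)}
\label{sec:moment}

If nothing is known about the fits beyond (C3) and (C5), then no moment of order below four can replace (C4), even without model error. Fix $\alpha\in(1/4,1/2)$. Let $Z$ be uniform on $(0,1)$, let $S$ be an independent fair sign, and put $X=SZ$. Take
\[
\Phi(X)=cSZ^{-\alpha},\qquad c=(1-2\alpha)^{1/2},\qquad g_0(z)=z^{\alpha-1/2},\qquad \delta_0=0 .
\]
Then $r_0=0$, $J=1$, and $V=\Phi$ has all moments of order less than $1/\alpha$. The fits $\wh r_q=0$, $\wh\delta_q=0$ and $\wh g_q(z)=g_0(z)\mathbf 1\{z>1/N\}$ satisfy (C5) and give $B_N=0$. They satisfy (C3) because $\|\wh g_q-g_0\|^2=N^{-2\alpha}/(2\alpha)$. By \eqref{eqn:estimator},
\[
\wh J(\wh\theta-\theta_0)=\frac1N\sum_{i=1}^NV_iU_i+\frac cN\sum_{i=1}^NS_iZ_i^{-1/2}\mathbf 1\{Z_i\le1/N\},
\]
and $\wh J\overset{p}{\to}1$. So \eqref{eqn:claim} would force the last term to be $o_p(N^{-1/2})$. With probability tending to $\exp(-1)$, however, exactly one $Z_i$ is at most $1/N$, and that term then has absolute value at least $cN^{-1/2}$.

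\end{document}
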